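# The Minimal Penalty: What the Graphical Lasso Estimates When It Is Under-Regularized

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical lasso is often run with a small regularization parameter and then thresholded, but its theory concerns parameters that dominate the noise. We determine its regularization path on the scale of the noise, for sparse, well-conditioned Gaussian models with $n$ samples and $n^{1+c}\le d\le e^{o(n)}$ variables. No incoherence condition is needed. The path has a deterministic limit, given by a convex program, with a sharp transition at the model-independent value $r_0=\sqrt{2\log(d/n)/n}$. From $r_0$ upward, the limit is the true precision matrix. Below $r_0$, it is a different matrix, which rescaling does not correct and whose graph can be wrong at every threshold. For homogeneous models, this matrix solves a cubic equation. We also obtain a lower bound on the parameter selected by adaptive validation.

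## 1 Introduction

Gaussian graphical models summarize the conditional dependencies among many variables in one network. The standard estimator is the graphical lasso (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008), whose output depends on a regularization parameter $r$.

Building on Chichignoud et al. (2016), Laszkiewicz et al. (2021) select $r$ by adaptive validation and then threshold the estimate. In their simulations, quite different values of $r$ perform almost equally well after thresholding, while the thresholded unregularized estimator performs worse. They conclude that both steps are needed. Their theory, however, bounds the selected parameter only from above. This leaves two questions: how much regularization is necessary, and what does the graphical lasso estimate when it receives less?

We answer both questions in high dimensions. The necessary and sufficient amount is
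$$r_0:=\sqrt{2\log(d/n)/n},$$
including the constant. At $r=\tau r_0$ with $\tau<1$, the estimator still concentrates, but around a wrong matrix that we identify. Under-regularization thus creates a systematic bias.

Existing guarantees take $r$ larger than the largest noise entry of the sample covariance (Rothman et al., 2008; Ravikumar et al., 2011; Janková and van de Geer, 2018). The inconsistency examples of Meinshausen (2008) and Heinävaara et al. (2016) arise at the population level, whereas ours arise from sampling. Minimal penalties were introduced by Birgé and Massart (2007), and Bellec (2018) found one for the prediction rate of the lasso. For consistency, regression behaves differently: with isotropic Gaussian designs and $d\gg n$, the lasso is consistent even in the limit of vanishing penalty (Wang et al., 2022). To our knowledge, neither the threshold $r_0$ nor the limit below it was known for the graphical lasso.

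Section 2 states the main theorem, and Section 3 solves the limit program for homogeneous models. Section 4 treats graph recovery and calibration, and Section 5 concludes. The supplement contains all proofs.

## 2 The Minimal Penalty for the Graphical Lasso

### 2.1 Brief Review of Gaussian Graphical Models

We observe $n$ independent samples from $\mathcal N_d(0,\Sigma)$, with sample covariance $S$. The graph joins $i\ne j$ when $\Theta_{ij}\neq0$, where $\Theta:=\Sigma^{-1}$. For $r>0$, the graphical lasso is
$$\hat\Theta_r:=\arg\min_{\Omega\succ0}\Big\{\operatorname{tr}(S\Omega)-\log\det\Omega+r\sum_{i\ne j}|\Omega_{ij}|\Big\}.$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The model depends on $n$, and "whp" means with probability tending to one as $n\to\infty$. The following assumption holds throughout.

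**Assumption 1.** For fixed $c_0>0$ and $\kappa\ge1$:

1. $d\ge n^{1+c_0}$ and $\log d=o(n)$;
2. $\Sigma$ has unit diagonal and spectrum in $[1/\kappa,\kappa]$;
3. $\sum_i\deg(i)^{3/2}\le\kappa d$.

Part 3 allows hubs, including power-law degrees with exponent 3.

For positive definite $\Omega$ and $K$, let $x_1,\dots,x_d$ be the eigenvalues of $K^{-1}\Omega$, and set
$$\mathcal L(\Omega,K):=\frac1d\sum_l(x_l-1-\log x_l),\qquad \Delta(\Omega,K):=\frac1d\sum_l|\log x_l|.$$
The loss $\mathcal L$ is twice the Kullback–Leibler divergence per variable. The function $\Delta$ is a metric that is invariant under congruence and inversion (Bhatia, 2007, Chapter 6). They satisfy $\Delta\le\mathcal L+\sqrt{2\mathcal L}$.

### 2.2 The Limit of the Regularization Path

Let $Z:=\Sigma^{1/2}$. Its columns $z_i$ are unit vectors.

**Definition 2 (Limit Path).** For a finite family $V=(V_k)$ of $d\times d$ matrices with columns $v_{ki}$, put
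$$A(V):=\Sigma-\sum_kV_k^\top V_k,\qquad D_{ij}(V):=z_iz_j^\top-\sum_kv_{ki}v_{kj}^\top .$$
Call $V$ *$\tau$-feasible* if $A(V)\succeq0$ and $\|D_{ij}(V)\|_F\le\tau$ for all $i,j$. For $\tau>0$, let $A_\tau$ be the matrix $A(V)$ of largest determinant over $\tau$-feasible $V$, and let $\Theta_\tau:=A_\tau^{-1}$.

Both $A$ and $D_{ij}$ are affine in the positive semidefinite operator $\sum_kV_k\otimes V_k$ on $\mathbb R^{d\times d}$. The program is therefore convex, with a compact feasible set. For $\tau\le1$, the single matrix $\sqrt{1-\tau}\,Z$ is feasible and gives $A=\tau\Sigma$. Hence $A_\tau$ exists, is positive definite and is unique. For $\tau\ge1$, the zero family is feasible, so $\Theta_\tau=\Theta$.

From now on, $\bar r\ge r_0$ is any deterministic sequence tending to zero.

**Theorem 3 (Limit of the Graphical Lasso).** For every fixed $\tau_0\in(0,1]$,
$$\sup_{\tau_0r_0\le r\le\bar r}\Delta\big(\hat\Theta_r,\Theta_{r/r_0}\big)\to0\quad\text{in probability}.\tag{1}$$
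Moreover, for every fixed $\tau\in(0,1]$, uniformly over $r\in[\tau r_0,\bar r]$,
$$\mathcal L(\hat\Theta_r,\Theta_\tau)\le\log\frac{\min\{1,r/r_0\}}{\tau}+o_P(1).\tag{2}$$

Since the statements are uniform, they cover data-driven choices of $r$.

The intuition is as follows. The matrix $\hat\Theta_r^{-1}$ maximizes the determinant among matrices that share the diagonal of $S$ and lie entrywise within $r$ of it. But $S$ has rank $n\ll d$. To reach full rank, the estimator shrinks the data by linear maps, described by $V$, and restores the lost mean through $A(V)$. This perturbs a typical entry by noise with standard deviation $\|D_{ij}\|_F/\sqrt n$. About $n$ constraint violations per row can be absorbed, so the relevant Gaussian quantile is $\sqrt{2\log(d/n)}$. The main work is to show that no nonlinear use of the data does better.

**Corollary 4 (Minimal Penalty).** Fix $0<\tau_0<\tau_1<1$. There is $c>0$ such that:

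1. $\sup_{r_0\le r\le\bar r}\mathcal L(\hat\Theta_r,\Theta)\to0$ in probability.
2. Whp, every $r\in(0,\tau_1r_0]$ satisfies $\Delta(\hat\Theta_r,\Theta)\ge c$ and $\|\hat\Theta_r-\Theta\|_\infty\ge c$.
3. If $\liminf\|\Sigma-I\|_F^2/d>0$, then whp $\Delta(H\hat\Theta_rH,\Theta)\ge c$ for all $r\in[\tau_0r_0,\tau_1r_0]$ and all positive diagonal matrices $H$.

By part 3, under-regularization distorts the partial correlations in every model with non-negligible dependence.

## 3 Study of Homogeneous Models

Call $\Sigma$ *homogeneous* if each of its powers has constant diagonal. Examples are stationary fields on tori and all vertex-transitive models. Write $\Omega^\circ$ for the rescaling of $\Omega$ to unit diagonal.

**Theorem 5 (Explicit Limit).** Let $\Sigma$ be homogeneous and $\tau\in(0,1)$. Then $\Theta_\tau$ is the unique positive definite function $K$ of $\Sigma$ for which some $\beta,\gamma>0$ satisfy
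$$\Theta=K-\beta^2K(K+\gamma I)^{-2},\qquad\beta q=\gamma\mu,\qquad1-2\mu^2+q^2=\tau^2,\tag{3}$$
where
$$\mu:=\frac\beta d\operatorname{tr}[\Sigma(K+\gamma I)^{-1}],\qquad q:=\frac{\beta^2}d\operatorname{tr}[\Sigma(K+\gamma I)^{-2}].$$
For fixed $\tau$, as $\|\Sigma-I\|\to0$,
$$\Theta_\tau^\circ-I=\frac{\Theta^\circ-I}{3-2\tau}+o(\|\Sigma-I\|).\tag{4}$$

For independent variables, the limit is $I/\tau$. Weak partial correlations are divided by $3-2\tau$, so below $r_0$ a smaller penalty shrinks them *more*. Since (3) is nonlinear, the limit also generally has nonzero entries at non-edges.

## 4 Applications

**Graph recovery.** Thresholding works from $r_0$ upward, and it can fail at almost every vertex just below $r_0$.

**Corollary 6 (Thresholding).** Fix $\varepsilon>0$ and $0<\tau_0<\tau_1<1$.

1. Whp, for every $r\in[r_0,\bar r]$, all but $\varepsilon d$ rows of $\hat\Theta_r^\circ$ are entrywise within $\varepsilon$ of those of $\Theta^\circ$. In particular, if all nonzero partial correlations exceed a constant $2t>0$ in magnitude, thresholding at $t$ recovers all but $o_P(d)$ neighborhoods exactly.
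2. There is a 3-regular model with fixed weights, satisfying the incoherence condition of Ravikumar et al. (2011), with the following property. Whp, for every $r\in[\tau_0r_0,\tau_1r_0]$ and every threshold, thresholding $\hat\Theta_r$ or $\hat\Theta_r^\circ$ recovers at most $\varepsilon d$ neighborhoods exactly.

**Adaptive validation.** Given a finite grid and a number $C_{\rm AV}>0$, adaptive validation selects the smallest grid point $\hat r$ such that
$$\|\hat\Theta_{r'}-\hat\Theta_{r''}\|_\infty\le C_{\rm AV}(r'+r'')$$
for all grid points $r',r''\ge\hat r$. This is the general scheme of Laszkiewicz et al. (2021), with the diagonal included in the loss. Under their assumption, we can add the missing lower bound.

**Corollary 7 (Adaptive Validation).** Suppose that a grid point $r^*$ satisfies $C_{\rm AV}r^*\to0$, and that whp $\|\hat\Theta_r-\Theta\|_\infty\le C_{\rm AV}r$ for all grid points $r\ge r^*$. Then, for every fixed $\tau<1$, whp
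$$\tau r_0\le\hat r\le r^*.$$
If $\lambda\ge4r^*/r_0$, then whp thresholding $\hat\Theta_{\hat r}$ at $\lambda C_{\rm AV}\hat r$ selects no false edge and every edge with $|\Theta_{ij}|>(3+\lambda)C_{\rm AV}r^*$.

This multiplier lies above their range $\lambda\in(0,3]$.

## 5 Discussion and Conclusion

The results give a precise form to the claim that regularization cannot be replaced by thresholding. All vanishing parameters from $r_0$ upward have the same correct limit. Every fixed fraction of $r_0$ has a wrong one.

The results have three limitations. They are asymptotic and exclude $d\asymp n$, the regime of the simulations of Laszkiewicz et al. (2021). Their losses are averaged over variables, so Corollary 6 concerns almost all neighborhoods. Finally, for $r/r_0\to0$ we prove inconsistency but do not identify a rescaled limit.

# Supplement

## A Supplementary Theory

Section A.2 turns feasible families into feasible points of the dual graphical lasso. Sections A.3 and A.4 prove that these points are asymptotically optimal. Section A.5 derives the results of the main paper.

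### A.1 Required Definitions and Tools

Write $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$, $\operatorname{ld}A:=d^{-1}\log\det A$ and $\phi(\tau):=\operatorname{ld}A_\tau$. For $\tau\le1$, we have $\log(\tau/\kappa)\le\phi(\tau)\le0$. Constants $c,C$ do not depend on $n$.

Represent $S=ZG^\top GZ/n$, where $G$ is an $n\times d$ standard Gaussian matrix. Then $r_0^2\asymp(\log d)/n$. Whp, $\|G\|\le2\sqrt d$ and $\|S-\Sigma\|_\infty\le Cr_0$.

**Duality.** Let $\mathcal W_r$ be the set of symmetric $W$ with the same diagonal as $S$ and $\|W-S\|_\infty\le r$. The graphical lasso exists and is unique (Ravikumar et al., 2011). Its optimality conditions say that $\hat W_r:=\hat\Theta_r^{-1}$ maximizes $\langle\cdot,\hat\Theta_r\rangle$ over $\mathcal W_r$. Thus
$$\langle W,\hat\Theta_r\rangle\le d\qquad(W\in\mathcal W_r),\tag{S1}$$
and $\hat W_r$ has the largest determinant among the positive definite members of $\mathcal W_r$.

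To *mix* families means to take a convex combination of their operators $\sum_kV_k\otimes V_k$. The family $\{Z\}$ has $A=0$ and $D_{ij}=0$. Taking convex combinations with $S$, respectively mixing with $\{Z\}$, gives for $r\le r'$ and $\tau\le\tau'$
$$0\le\operatorname{ld}\hat W_{r'}-\operatorname{ld}\hat W_r\le\log\frac{r'}r,\qquad0\le\phi(\tau')-\phi(\tau)\le\log\frac{\tau'}\tau.\tag{S2}$$

**Vertex types.** Given $V$, put $\mu_i:=(\langle z_i,v_{ki}\rangle)_k$ and $Q_i:=(\langle v_{ki},v_{li}\rangle)_{k,l}$. Then $\mu_i\mu_i^\top\preceq Q_i$, $\operatorname{tr}Q_i=1-A(V)_{ii}$, and
$$\|D_{ij}\|_F^2=1-2\langle\mu_i,\mu_j\rangle+\langle Q_i,Q_j\rangle.\tag{S3}$$

**Sparsity.** By Hölder's inequality, every vertex set $\mathcal B$ satisfies
$$\sum_{i\in\mathcal B}\deg(i)\le(\kappa d)^{2/3}|\mathcal B|^{1/3}.\tag{S4}$$

Let $\mathcal A$ be the algebra of deterministic sequences of $d\times d$ matrices with bounded entries and a bounded number of nonzero entries per row and column. Both $Z$ and $\Sigma$ can be approximated within $\varepsilon\sqrt d$ in Frobenius norm by symmetric members of $\mathcal A$ with spectrum in $[1/(2\kappa),2\kappa]$.

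To see this, replace the rows and columns of $\Theta$ of degree above $L$ by those of $I$. This preserves the spectral bounds and has Frobenius cost $O(\sqrt d\,L^{-3/4})$. Then approximate $x^{-1/2}$ or $x^{-1}$ by a polynomial. Here and below, we use that Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm.

**Published inequalities.**

- **(T1)** For locally Lipschitz, integrable $F$, convex $\Phi$ and an independent copy $G'$ of $G$, we have $\mathbb E\Phi(F(G)-\mathbb EF(G))\le\mathbb E\Phi(\frac\pi2F'(G)G')$ (Pisier, 1986).
- **(T2)** A centered, jointly Gaussian $d\times d$ matrix $Y$ satisfies $\mathbb E\|Y\|\le\sqrt{2v\log(2d)}$, where $v=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$ (Tropp, 2015).
- **(T3)** For at most $d$ independent random vectors $y_i$ in a Hilbert space, $\mathbb E\|\sum y_i\otimes y_i\|\le2\|\sum\mathbb Ey_i\otimes y_i\|+C\log(2d)\,\mathbb E\max\|y_i\|^2$ (Rudelson, 1999; Oliveira, 2010).
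- **(T4)** For deterministic $B$ with $\|B\|=O(1)$, we have $\|GBG^\top-\operatorname{tr}(B)I_n\|=O_P(\sqrt{nd})=o_P(d)$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) applied on a net.

### A.2 Splitting the Noise

The next lemma bounds a soft-thresholded noise matrix in operator norm, in the spirit of Deshpande and Montanari (2016). The family may be of any size.

**Lemma 8.** Fix $0<\sigma<\tau\le1$. Let $V$ be deterministic and $\sigma$-feasible, and put $N_{ij}:=\langle D_{ij},G^\top G/n-I\rangle$. Then, for large $n$, $N=N'+N''$, where $N'$ is symmetric with zero diagonal, $\|N'\|_\infty\le\tau r_0$, and $\|N''\|=o_P(1)$.

*Proof.* Fix $\sigma<\sigma_1<\sigma_2<\sigma_3<\tau$ and $\delta\in(0,1)$. Put $s:=\lfloor\delta n/\log d\rfloor$ and $V_0:=Z$. Then
$$D(x,y):=\sum_{i,j}x_iy_jD_{ij}=\sum_{k\ge0}\pm(V_kx)(V_ky)^\top,\qquad\sum_{k\ge0}\|V_kx\|^2\le2\kappa\|x\|^2.$$

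Let $\chi$ be the supremum of $(\sum_{k\ge0}\|GV_kx\|^2)^{1/2}$ over $s$-sparse unit vectors. For fixed $x$, this quantity has mean at most $\sqrt{2\kappa n}$ and is $\sqrt{2\kappa}$-Lipschitz in $G$. Gaussian concentration on a net of size $(5d)^s\le e^{Cn}$ gives $(\mathbb E\chi^p)^{1/p}\le C\sqrt n$ for $1\le p\le n$. By Cauchy–Schwarz, $s$-sparse $x,y$ satisfy
$$\|GD(x,y)\|_F+\|GD(x,y)^\top\|_F\le C\chi\|x\|\|y\|.\tag{S5}$$

*Step 1: variances.* The entry $N_{ij}$ averages $n$ independent, centered, uniformly subexponential variables of variance $\|D_{ij}\|_F^2+\operatorname{tr}(D_{ij}^2)\le2$.

Fix $i$, and let $\Pi$ project onto the top $m$ eigenvectors of $\sum_{k\ge0}v_{ki}v_{ki}^\top$. This matrix has trace at most 2, so $\|(I-\Pi)D_{ij}\|_F\le2/\sqrt m$. Hence
$$\operatorname{tr}(D_{ij}^2)\le\|\Pi D_{ij}\Pi\|_F^2+4/\sqrt m.$$
For unit $a,b$ and every $y$, we have $|a^\top D(e_i,y)b|\le C\|y\|$. Thus $\sum_j(a^\top D_{ij}b)^2\le C$, and $\sum_j\|\Pi D_{ij}\Pi\|_F^2\le Cm^2$. Taking $m$ to be a large constant, the variance is at most $\sigma_1^2$ for all but $O(1)$ indices $j$.

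*Step 2: few exceedances.* Let $\eta_u$ denote soft thresholding at level $u$. Take $u=\sigma_2r_0$ and $\theta=nu/\sigma_1^2=o(n)$. For non-exceptional $j$,
$$\mathbb Ee^{\pm\theta N_{ij}}\le\exp\{(1+o(1))\theta^2\sigma_1^2/(2n)\}.$$
Since $\eta_u(x)^2\le2\theta^{-2}e^{\theta(|x|-u)}$, we obtain, uniformly in $i$,
$$\sum_j\mathbb E\eta_u(N_{ij})^2\le C(d/n)^{1-\sigma_2^2/\sigma_1^2+o(1)}+C/n=o(1).$$

Let $f_i$ be the supremum of $\sum_jy_j\eta_u(N_{ij})$ over $s$-sparse unit $y$. Then $\mathbb Ef_i=o(1)$, and (S5) gives $\|\nabla f_i\|_F\le C\chi/n$. With $p=\lceil10\log d\rceil$, (T1) bounds the $L^p$ norm of $f_i-\mathbb Ef_i$ by $C\sqrt{p/n}=o(1)$. By Markov's inequality, $\max_if_i=o(1)$ with probability at least $1-d^{-9}$.

If $s$ entries of row $i$ exceeded $\sigma_3r_0$ in magnitude, then $f_i\ge\sqrt s(\sigma_3-\sigma_2)r_0$, which is bounded away from zero. On the above event, the symmetric matrix $\Xi_{ij}:=\mathbf 1\{|N_{ij}|>\sigma_3r_0\}$ therefore has at most $s$ ones per row.

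*Step 3: operator norm.* Let $E:=\eta_{\sigma_3r_0}(N)$, applied entrywise. Its derivative in direction $G'$ is $Y+Y^\top$, where $Y_{ij}=\Xi_{ij}\langle GD_{ij},G'\rangle/n$. Given $x$, put $x^{(j)}:=(\Xi_{ij}x_i)_i$. On the event of Step 2, (S5) yields
$$\mathbb E_{G'}\|Y^\top x\|^2=n^{-2}\sum_j\|GD(x^{(j)},e_j)\|_F^2\le C\chi^2s\|x\|^2/n^2.$$
The same bound holds for $Yx$, using $D(e_i,x^{(i)})$. The complementary event contributes $o(1)$ to $\mathbb E\|Y\|$, because $\mathbb E\|Y\|_F^2\le Cd^2$. By (T1) and (T2),
$$\mathbb E\|E-\mathbb EE\|\le C\sqrt\delta+o(1).$$
Here $C$ does not depend on $\delta$, so the left side tends to zero.

Finally, $|\mathbb EE_{ij}|\le\sqrt{2/n}=o(r_0)$. Take $N'$ to be $N-E+\mathbb EE$ with its diagonal removed. That diagonal has norm $O(r_0)=o(1)$. ∎

### A.3 Sparsifying Quadratic Statistics

For a fixed $M$, define
$$[N]:=\sup\{\langle N,Y\rangle:\|Y\|_\infty\le r_0,\ \|Y\|_*\le Md\}.$$
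This norm is at most $\min\{r_0\|N\|_1,Md\|N\|\}$. We bound it using spherical caps, whose spectra are familiar from random geometric graphs (see Liu et al., 2023).

**Lemma 9.** Let $U_1,\dots,U_m,U'_1,\dots,U'_m\in\mathcal A$. Put $N:=\sum_lU_l^\top G^\top GU'_l$ and $B_{ij}:=\sum_l(U_le_i)(U'_le_j)^\top$. Then
$$[N]\le\sum_{i,j}\|B_{ij}\|_F+o_P(d^2).$$

*Proof. Step 1: independent rectangles.* Rounding all entries of $U_l,U'_l$ to multiples of $\varepsilon$ changes both sides by $O(\varepsilon d^2)$ whp. We may thus assume that the entries take finitely many values.

Let $J_i$ be the union of the supports of the vectors $U_le_i$, and define $J'_j$ likewise. These sets have bounded size, and each meets boundedly many others. By greedy coloring, partition the indices $i$ into boundedly many cells $a$ with two properties. Within a cell, the sets $J_i$ are disjoint, and the arrays $(U_le_i)_l$ restricted to $J_i$ coincide. Partition the indices $j$ into cells $b$ in the same way, with $|b|\le d/L$ for a large constant $L$.

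Let $a(b)$ consist of those $i$ for which $J_i$ meets $\bigcup_{j\in b}J'_j$. Each $i$ belongs to at most $C$ of these sets, independently of $L$. Write $P_b$ for the coordinate projection onto $b$. By Cauchy–Schwarz and (T4), whp
$$\Big\|\sum_bP_{a(b)}NP_b\Big\|\le C\max_b\|NP_b\|\le Cd/\sqrt L.$$

It therefore suffices to prove the bound on each rectangle $(a\setminus a(b))\times b$. There, a singular value decomposition gives
$$N_{ij}=\sum_lc_l\langle g_{il},g'_{jl}\rangle,$$
where all $g_{il},g'_{jl}\in\mathbb R^n$ are independent standard Gaussian vectors. The vector $c$ has $\|c\|=\|B_{ij}\|_F$ and ranges over a finite set. We may assume that all $c_l>0$.

Since $\log d=o(n)$, all these Gaussian vectors have length $(1+o_P(1))\sqrt n$, uniformly. Up to $o_P(d)$ in operator norm, we can thus replace $N_{ij}$ by $\ell(u_i,u'_j)$. Here $\ell(u,u'):=n\sum_lc_l\langle u_l,u'_l\rangle$, and $u_i,u'_j$ are independent and uniform on a product of unit spheres.

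*Step 2: cap kernels.* The inner product $\xi$ of two uniform unit vectors has density of order $\sqrt n(1-x^2)^{(n-3)/2}$. For $x\asymp r_0$, integrating over $[x,x+n^{-1/2}]$ gives
$$\mathbb P(\xi\ge x)\ge e^{-(1+o(1))nx^2/2}.$$
Beyond $x$, the log-density has slope at most $-(n-3)x$. Given $\xi\ge x$, the overshoot is therefore dominated by an exponential variable of mean $1/((n-3)x)=o(x)$.

Fix $\varepsilon\in(0,1)$, put $\vartheta:=(1-\varepsilon)r_0/\|c\|$, and define
$$k(u,u'):=\prod_l\frac{\mathbf 1\{\langle u_l,u'_l\rangle\ge\vartheta c_l\}}{\mathbb P(\xi\ge\vartheta c_l)},\qquad k^-(u,u'):=\frac{k(u,u')-k(u,-u')}2.$$
Then $\mathbb E_{u'}|k^-|\le1$, and
$$\Lambda:=\sup|k^-|\le(d/n)^{(1-\varepsilon)^2+o(1)}=o(d/n).$$

We use the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2). The $l$-th factor of $k$ acts on harmonics of degree $p$ by the scalar $\mathbb E[P_p(\xi)\mid\xi\ge\vartheta c_l]$. Here $P_p(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,\zeta)^p$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. In particular, $|P_p(x)|\le x^2+1/(n-1)$ for $p\ge2$.

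The scalar is therefore $1$ for $p=0$, $(1+o(1))\vartheta c_l$ for $p=1$, and $O(r_0^2)$ uniformly for $p\ge2$. The kernel $k^-$ retains only odd total degrees, while $n\langle u_l,u'_l\rangle$ projects onto linear functions of $u_l$. Consequently, the kernel $R:=k^-/\vartheta-\ell$ has operator norm $\|R\|=o(1)$ on $L^2$.

*Step 3: sampling.* Both $v:=\sup_u\mathbb E_{u'}R^2$ and $\sup|R|$ are at most $C(\Lambda/r_0^2+n)=o(d/\log d)$. Let $\mathbf R:=(R(u_i,u'_j))_{ij}$. Chernoff's inequality, conditionally on $u_i$, gives
$$\mathbb E\max_i\sum_j\mathbf R_{ij}^2\le C(dv+\log d\,\sup R^2).$$
Apply (T3) first to the rows of $\mathbf R$, given all $u'_j$, and then to the functions $R(\cdot,u'_j)\in L^2$. This yields
$$\mathbb E\|\mathbf R\|^2\le C\big(d^2\|R\|^2+dv\log d+\log^2d\,\sup R^2\big)=o(d^2).$$

By rotation invariance, the variables $|k^-(u_i,u'_j)|$ are pairwise independent. Their means are at most 1 and their variances at most $\Lambda$. If the rectangle has $e$ entries, their sum is thus at most $e+o_P(d^2)$. The rectangle therefore contributes at most
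$$r_0e/\vartheta+o_P(d^2)=e\|c\|/(1-\varepsilon)+o_P(d^2)$$
to $[N]$. Sum over the rectangles, and let $\varepsilon\to0$ and $L\to\infty$. ∎

### A.4 Optimality of Linear Shrinkage

We first show that the constraints at a few vertices have little effect on the limit program.

**Lemma 10.** For $\tau\in(0,1]$ and $\varepsilon>0$, there is $\delta=\delta(\varepsilon,\tau,\kappa)>0$ with the following property. Suppose that $A(V)\succeq0$, and that $\|D_{ij}(V)\|_F\le\tau+\delta$ for all $i,j$ outside a set $\mathcal B$ of at most $\delta d$ vertices. Then
$$\operatorname{ld}(A(V)+\delta I)\le\phi(\tau)+\varepsilon.$$

*Proof.* The matrices $T_k:=V_kZ^{-1}$, stacked vertically, form a contraction. Fix a vertex $o\notin\mathcal B$ and an integer $L$. Using graph distance, let $a$ be the diagonal matrix with entries $a_i:=\min\{1,\operatorname{dist}(i,\mathcal B)/L\}$. Put $b:=(I-a^2)^{1/2}$ and
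$$T'_k:=aT_ka+\mu_{o,k}b^2,\qquad V'_k:=T'_kZ.$$
Since $\|\mu_o\|\le1$, we have
$$\sum_k\langle y_k,T'_kx\rangle\le\Big(\sum_k\|ay_k\|^2\Big)^{1/2}\|ax\|+\Big(\sum_k\|by_k\|^2\Big)^{1/2}\|bx\|\le\|y\|\|x\|.$$
Hence $A(V')\succeq0$.

*Constraints.* Let $\omega:=\max_i\|(a-a_iI)z_i\|$. Then $\omega\to0$ as $L\to\infty$, at a rate depending only on $\kappa$. Indeed, $Z$ is approximated in operator norm by polynomials in $\Theta$, and the $i$-th column of a polynomial of degree $p$ is supported within distance $p$ of $i$.

With $\Pi_i:=I-z_iz_i^\top$, define
$$\bar\mu_i:=a_i^2\mu_i+(1-a_i^2)\mu_o,\qquad\bar Q_i:=a_i^2Q_i+(1-a_i^2)Q_o,$$
$$y_{ki}:=\bar\mu_{i,k}z_i+a_i\Pi_ia\Pi_iv_{ki}.$$
We obtain $y_{ki}$ from $v'_{ki}=aT_kaz_i+\mu_{o,k}b^2z_i$ by three replacements: $az_i$ by $a_iz_i$, then $b^2z_i$ by $(1-a_i^2)z_i$, and then the remaining $a$ by $a_iz_iz_i^\top+\Pi_ia\Pi_i$. They cost at most $\omega$, $2\omega$ and $2\omega$ in the stacked norm. Thus $\sum_k\|v'_{ki}-y_{ki}\|^2\le25\omega^2$.

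We have $\langle z_i,y_{ki}\rangle=\bar\mu_{i,k}$. The Gram matrix of $(y_{ki})_k$ is at most
$$\bar\mu_i\bar\mu_i^\top+a_i^2(Q_i-\mu_i\mu_i^\top)\preceq\bar Q_i.$$
By (S3),
$$\|D_{ij}(y)\|_F^2\le1-2\langle\bar\mu_i,\bar\mu_j\rangle+\langle\bar Q_i,\bar Q_j\rangle.$$
Because $a$ vanishes on $\mathcal B$, the right side is a convex combination of values $\|D_{i'j'}(V)\|_F^2$ with $i',j'\notin\mathcal B$. Therefore $V'$ is $\tau'$-feasible for $\tau':=\tau+\delta+10\omega$.

*Determinant.* Let $\mathcal B':=\{i:a_i<1\}$. If $Zx$ vanishes on $\mathcal B'$, then $V'_kx=aV_kx$. So $A(V')\succeq A(V)$ on a subspace of codimension $|\mathcal B'|$. Both matrices have spectrum in $[0,\kappa]$.

Mix $V'$ with $\{\sqrt{1-\tau}\,Z\}$, giving the latter weight $\alpha$. The result is $\tau'$-feasible, and its matrix $A$ is at least $(1-\alpha)(A(V')+\zeta I)$, where $\zeta:=\alpha\tau/\kappa$. The Courant–Fischer theorem and (S2) now give
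$$\operatorname{ld}(A(V)+\zeta I)\le\phi(\tau)+\log\frac{\tau'}\tau-\log(1-\alpha)+\frac{|\mathcal B'|}d\log\Big(1+\frac\kappa\zeta\Big).$$
Choose $\alpha$ small, then $L$ large, and then $\delta\le\zeta$ small. For fixed $L$, iterating (S4) shows that $|\mathcal B'|/d\to0$ as $\delta\to0$. ∎

**Proposition 11.** For fixed $\tau\in(0,1]$, we have $\operatorname{ld}\hat W_{\tau r_0}\le\phi(\tau)+o_P(1)$.

*Proof.* Write $W:=\hat W_{\tau r_0}$. Suppose that, for some $\varepsilon>0$ and infinitely many $n$, the event $\{\operatorname{ld}W\ge\phi(\tau)+\varepsilon\}$ has probability at least $\varepsilon$.

Let $\mathbb E'$ denote expectation conditional on this event and on $\|G\|\le2\sqrt d$ and $\|S-\Sigma\|_\infty\le Cr_0$. Errors that are $o_P(1)$ and bounded on this event vanish under $\mathbb E'$. Let $\lim$ denote the limit along a nonprincipal ultrafilter on these $n$, and put $w:=\lim\phi(\tau)+\varepsilon$.

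Set $\mathsf t(U):=\lim\operatorname{tr}(U)/d$. Give the deterministic sequences with $\|U\|_F^2=O(d)$ the inner product $(U,U'):=\mathsf t(U^\top U')$. Removing null vectors and completing yields a Hilbert space $\mathcal H$ with norm $|\cdot|$. Let $\mathcal H_0$ be the closure of $\mathcal A$. It contains $Z$ and $\Sigma$, and it is preserved by right multiplication with members of $\mathcal A$.

*Step 1: extracting a family.* On $\mathcal A$, define the positive semidefinite form
$$h(U,U'):=\lim d^{-2}\,\mathbb E'\langle U^\top G^\top GU',W\rangle.$$
By (T4), $h(U,U)\le|U|^2$, so $h$ extends to $\mathcal H_0$.

For orthonormal $U_1,\dots,U_m\in\mathcal A$, put $\Pi:=d^{-1}\sum_lU_l^\top G^\top GU_l$. This matrix has rank at most $mn$. Applying (T4) to the blocks $GU_lU_{l'}^\top G^\top/d$ shows that its norm tends to 1 in probability along the ultrafilter. Hence
$$\sum_lh(U_l,U_l)=\lim\mathbb E'\langle\Pi,W\rangle/d\le1.$$
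So $h$ has trace at most 1. By the spectral theorem, there are $V_1,V_2,\ldots\in\mathcal H_0$ with
$$h(U,U')=\sum_k(U,V_k)(U',V_k),\qquad\sum_k|V_k|^2\le1.$$

*Step 2: its determinant.* Let $R\in\mathcal A$ be symmetric, with $K:=R^2\succeq cI$. Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $RWR$. Their sum is $\langle K,\Sigma\rangle+o(d)$, because $\|K\|_1=O(d)$ and $\|W-\Sigma\|_\infty=o(1)$.

By Jensen's inequality, $\sum_{l\le mn}(1+\log x_l)\le o(d)$. Applying $x\ge1+\log x$ to the remaining eigenvalues gives
$$\sum_{l\le mn}x_l\le\langle K,\Sigma\rangle-d-\log\det K-\log\det W+o(d).$$
Moreover, $\langle\Pi,RWR\rangle\le\|\Pi\|\sum_{l\le mn}x_l$, and
$$\lim\mathbb E'\langle\Pi,RWR\rangle/d=\sum_lh(U_lR,U_lR)=\sum_{k,l}(U_l,V_kR)^2.$$
Taking the supremum over orthonormal families yields
$$\sum_k|V_kR|^2\le\mathsf t(\Sigma K-\log K)-1-w.\tag{S6}$$

*Step 3: its constraints.* For sequences $P,P'$ of coordinate projections, we claim that, in $\mathcal H\otimes\mathcal H$,
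$$\Big|ZP\otimes ZP'-\sum_kV_kP\otimes V_kP'\Big|\le\tau\sqrt{\mathsf t(P)\mathsf t(P')}.\tag{S7}$$
It suffices to pair the left tensor with finite sums $\mathbf B=\sum_lU_l\otimes U'_l$, where $U_l=U_lP$ and $U'_l=U'_lP'$ lie in $\mathcal A$. By (T4),
$$\langle U^\top G^\top GU',S\rangle=\tfrac1n\operatorname{tr}(GUZG^\top\,GZU'^\top G^\top)=\langle U,Z\rangle\langle U',Z\rangle+o_P(d^2).$$
In the notation of Lemma 9, the pairing thus equals $\lim d^{-2}\mathbb E'\langle N,S-W\rangle$.

The matrix $(S-W)/\tau$ has entries of magnitude at most $r_0$ and nuclear norm at most $4d/\tau$. Lemma 9 and Cauchy–Schwarz bound the pairing by
$$\tau\lim d^{-2}\sum_{i,j}\|B_{ij}\|_F\le\tau\sqrt{\mathsf t(P)\mathsf t(P')}\,|\mathbf B|.$$
This proves (S7).

*Step 4: returning to matrices.* Fix a small $\delta>0$. Constants below do not depend on it. Choose $U_1,\dots,U_m\in\mathcal A$, with $U_k=0$ for $k>m$, such that $\sum_k|V_k-U_k|^2\le\delta^4$. For $B:=\Sigma-\sum_kU_k^\top U_k$, (S6) gives
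$$\mathsf t(BK-\log K)-1\ge w-3\delta^2\sup_n\|K\|.$$

Let $f(x):=1/(x_++\delta)$. Approximate $B$ in $|\cdot|$ by a symmetric $B'\in\mathcal A$, and take for $R$ polynomial approximations of $\sqrt f(B')$. Since $f$ and $\log f$ are Lipschitz, we may pass to $K=f(B)$. Writing $B=B_+-B_-$ for the positive and negative parts, we obtain
$$\mathsf t\big(\log(B_++\delta I)-B_-/\delta\big)\ge w-3\delta.$$
Since $B\preceq\kappa I$, this implies $\mathsf t(B_-)\le C\delta$.

Stack the matrices $U_kZ^{-1}$ and clip the singular values of the stack at 1. Their squares are the eigenvalues of $I-Z^{-1}BZ^{-1}$, so the squared Frobenius cost is at most $\kappa\operatorname{tr}B_-$. Multiplying back by $Z$ gives a family $\tilde V$ of size $m$ with $A(\tilde V)\succeq0$ and $A(\tilde V)\succeq B$. By Weyl's monotonicity theorem,
$$\sum_k|V_k-\tilde V_k|^2\le C\delta,\qquad\lim\operatorname{ld}(A(\tilde V)+\delta I)\ge w-3\delta.\tag{S8}$$

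The types $(\mu_i,Q_i)$ of $\tilde V$ lie in a bounded set of fixed dimension. By (S3), we can partition the vertices into a fixed number of cells so that $\|D_{ij}(\tilde V)\|_F$ varies by at most $\delta$ on each product of two cells. Call a cell with projection $P$ *good* if
$$\mathsf t(P)>0\quad\text{and}\quad\sum_k|(V_k-\tilde V_k)P|^2\le\sqrt\delta\,\mathsf t(P).$$
By (S8), the other cells have total mass at most $C\sqrt\delta$.

We have $\sum_k|\tilde V_kP|^2\le\mathsf t(P)$. For good $P,P'$, (S7) therefore holds with $\tilde V$ in place of $V$ and $\tau+3\delta^{1/4}$ in place of $\tau$. Its squared left side is then $\lim d^{-2}\sum\|D_{ij}(\tilde V)\|_F^2$, with the sum over the product of the two cells.

Consequently, for all $n$ in a set of the ultrafilter, $\|D_{ij}(\tilde V)\|_F\le\tau+5\delta^{1/4}$ whenever $i$ and $j$ lie in good cells. For sufficiently small $\delta$, Lemma 10 gives $\lim\operatorname{ld}(A(\tilde V)+\delta I)\le w-\varepsilon/2$. This contradicts (S8). ∎

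### A.5 Remaining Proofs of the Results in the Main Paper

**Proof of Theorem 3.** Mix an optimal $\tau$-feasible family with $\{\sqrt{1-\tau}\,Z\}$ and $\{Z\}$, using weights $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. The resulting $V$ is $(1-\varepsilon)\tau$-feasible, and $A(V)=(1-2\varepsilon)A_\tau+\varepsilon\tau\Sigma$. By Lemma 8, $S-N'\in\mathcal W_{\tau r_0}$, and whp
$$S-N'=A(V)+\frac1n\sum_kV_k^\top G^\top GV_k+N''\succeq(1-2\varepsilon)A_\tau.$$
Since $\varepsilon$ is arbitrary, (S1) gives $\langle A_\tau,\hat\Theta_r\rangle/d\le1+o_P(1)$, uniformly over $r\ge\tau r_0$. Hence
$$\mathcal L(\hat\Theta_r,\Theta_\tau)\le\operatorname{ld}\hat W_r-\phi(\tau)+o_P(1).$$

By Proposition 11 and (S2), the right side is at most $\log(r/(\tau r_0))+o_P(1)$. Concavity and $\|\Theta\|_1=O(d)$ also give, uniformly over $r\le\bar r$,
$$\operatorname{ld}\hat W_r\le\operatorname{ld}\Sigma+\langle\hat W_r-\Sigma,\Theta\rangle/d=\phi(1)+o_P(1).$$
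As $\phi(1)\le\phi(\tau)+\log(1/\tau)$, this proves (2).

For $\tau\le\tau'$, first-order optimality of $A_{\tau'}$ gives $\langle A_\tau,\Theta_{\tau'}\rangle\le d$. By (S2), $\mathcal L(\Theta_{\tau'},\Theta_\tau)\le\log(\tau'/\tau)$. Now (1) follows from (2) on a fine finite grid in $[\tau_0,1]$ and the triangle inequality for $\Delta$. ∎

**Proof of Corollary 4.** Part 1 is (2) with $\tau=1$.

*Part 2.* Every $\tau$-feasible family has
$$\operatorname{tr}Q_i\ge\|\mu_i\|^2=1-z_i^\top D_{ii}z_i\ge1-\tau.$$
Thus $(A_\tau)_{ii}\le\tau$, and concavity gives
$$\phi(\tau)\le\operatorname{ld}\Sigma-\langle\Theta,\Sigma-A_\tau\rangle/d\le\operatorname{ld}\Sigma-(1-\tau)/\kappa.$$
By Proposition 11 and (S2), whp $\operatorname{ld}\hat\Theta_r\ge\operatorname{ld}\Theta+c$ for all $r\le\tau_1r_0$. This proves the bound on $\Delta$.

Next, choose a positive definite $\Sigma'\in\mathcal A$ with $\mathcal L(\Sigma',\Sigma)\le c/2$. From $x\ge1+\log x$,
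$$\langle\Sigma',\hat\Theta_r-\Theta\rangle/d\ge\operatorname{ld}\hat\Theta_r-\operatorname{ld}\Theta-\mathcal L(\Sigma',\Sigma)\ge c/2.$$
Since $\|\Sigma'\|_1=O(d)$, the entrywise bound follows.

*Part 3.* Let $\tau\in[\tau_0,\tau_1]$, and take the single matrix $V=\sqrt{1-\tau}\,(Z+\varepsilon(Z-Z^{-1}))$. Column $i$ of $Z-Z^{-1}$ is orthogonal to $z_i$. By (S3), $\|D_{ij}\|_F\le\tau+O(\varepsilon^2)$. Also
$$A(V)=\tau\Sigma+2\varepsilon(1-\tau)(I-\Sigma)+O(\varepsilon^2).$$
Using (S2), we obtain
$$\phi(\tau)\ge\operatorname{ld}(\tau\Sigma)+2\varepsilon\frac{1-\tau}\tau\cdot\frac{\operatorname{tr}\Theta-d}d-C\varepsilon^2.$$
Here $\operatorname{tr}\Theta-d=\operatorname{tr}[\Theta(\Sigma-I)^2]\ge\|\Sigma-I\|_F^2/\kappa$. A small fixed $\varepsilon$ therefore gives $\phi(\tau)\ge\operatorname{ld}(\tau\Sigma)+c$, uniformly in $\tau$.

Put $B:=H\Sigma H$ and $\Delta:=\Delta(B,A_\tau)=\Delta(H\Theta_\tau H,\Theta)$. For every index set $J$, interlacing and Hadamard's inequality give
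$$\log\det B_{JJ}\le\log\det(A_\tau)_{JJ}+d\Delta\le|J|\log\tau+d\Delta.$$
Since $\Sigma$ has unit diagonal, $\log\det\Sigma_{JJ}\ge-C\|\Sigma_{JJ}-I\|_F^2$. Include each index in $J$ independently with probability $p$, and average. This yields
$$p\sum_i\log(H_{ii}^2/\tau)\le d\Delta+Cp^2d.$$
Hence
$$\phi(\tau)-\Delta\le\operatorname{ld}B\le\operatorname{ld}(\tau\Sigma)+\Delta/p+Cp.$$
For small fixed $p$, this bounds $\Delta$ away from zero, uniformly in $H$ and $\tau$. Now apply (1). ∎

**Proof of Theorem 5.** Write $\mathbf L:=\sum_kV_k\otimes V_k$. Relax the constraints to
$$\sum_{i,j}\|D_{ij}\|_F^2=\|\mathbf L-Z\otimes Z\|_F^2\le\tau^2d^2.$$
Let $K^{-1}$ be the unique optimal $A$ of the relaxed program. That program is invariant under conjugation by orthogonal matrices commuting with $\Sigma$. Hence $K$ is a function of $\Sigma$.

The point $(1-\tau/2)Z\otimes Z$ satisfies the relaxed constraint strictly, so there is a Lagrange multiplier $\nu\ge0$. It is positive because $\mathbf L=0$ is infeasible, and thus the constraint is active. With $\mathbf K:U\mapsto UK$, optimality means that $\mathbf K+\frac\nu d(\mathbf L-Z\otimes Z)$ is positive semidefinite and annihilates $\mathbf L$. Equivalently,
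$$\mathbf L=\big(Z\otimes Z-\tfrac d\nu\mathbf K\big)_+.$$

The operator in parentheses has at most one positive eigenvalue, so $\mathbf L=V\otimes V$ with $V\ne0$. Put $\mu:=\langle Z,V\rangle/d$ and $q:=\|V\|_F^2/d$. The eigenvalue equation reads
$$V(K+\nu qI)=\nu\mu Z.$$
Choose the sign of $V$ so that $\mu>0$. With $\beta:=\nu\mu$ and $\gamma:=\nu q$, we obtain (3).

The matrix $V$ is a function of $\Sigma$, so homogeneity gives $\mu_i=\mu$ and $Q_i=q$ for all $i$. By (S3), $V$ is $\tau$-feasible, and therefore $K=\Theta_\tau$. Conversely, any solution of (3) satisfies the optimality conditions with $V=\beta Z(K+\gamma I)^{-1}$ and $\nu=\beta/\mu$. This proves uniqueness.

We also need bounds on the parameters. Optimality against $\tau\Sigma$ gives $\operatorname{tr}(\Sigma K)\le d/\tau$. Pairing the eigenvalue equation with $Z$ and using $0\preceq V\preceq Z$ gives $\beta(1-q)\le1/\tau$. Moreover, $1-q=\operatorname{tr}(A_\tau)/d\ge\tau/\kappa$, $q^2\le2\mu^2$, and $K+\gamma I\succ\beta I$. Hence
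$$\beta\le\kappa/\tau^2,\qquad\gamma\le\sqrt2\beta,\qquad\Theta\preceq K\preceq\Theta+\beta I.\tag{S9}$$

The function $g(k):=k-\beta^2k/(k+\gamma)^2$ is strictly increasing on the part of $(0,\infty)$ where it is positive, and $K=g^{-1}(\Theta)$. As $\|\Sigma-I\|\to0$, every limit point of the parameters solves (3) for $\Sigma=I$. This forces $q=\mu^2=1-\tau$, $k=1/\tau$ and $k+\gamma=1/\tau^2$. At these values,
$$kg'(k)=1+2qk^2/(k+\gamma)=3-2\tau.$$
Expanding $g^{-1}$ at 1 and normalizing the diagonal gives (4). ∎

**Proof of Corollary 6.** If $K$ has bounded spectrum, then $\|\Omega-K\|_*\le Cd(\mathcal L+\sqrt{\mathcal L})$, where $\mathcal L=\mathcal L(\Omega,K)$. We use this in both parts.

*Part 1.* Put $E:=\hat\Theta_r-\Theta$ and $|E|:=E_++E_-$. Uniformly in $r$, we have $\operatorname{tr}|E|=o_P(d)$. Also $|E|\preceq\hat\Theta_r+2\kappa I$, and whp $(\hat\Theta_r)_{jj}\ge1/S_{jj}\ge1/2$. Thus $|E|_{jj}\le C(\hat\Theta_r)_{jj}$.

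Call $i$ good if $|E|_{ii}\le\delta$. For good $i$ and every $j$,
$$|E_{ij}|\le\sqrt{|E|_{ii}|E|_{jj}}\le C\sqrt{\delta(\hat\Theta_r)_{ii}(\hat\Theta_r)_{jj}}.$$
If all neighbors of $i$ are good too, then row $i$ of $\hat\Theta_r^\circ$ is within $C\sqrt\delta$ of that of $\Theta^\circ$. By (S4), only $o_P(d)$ vertices are excluded.

*Part 2.* Let $d$ be a multiple of 12, and take disjoint hexagonal prisms. On each prism, let $\Theta$ be proportional to $I-\frac1{20}M_1-\alpha M_2$, scaled so that the variances equal 1. Here $M_1$ is the adjacency matrix of the two hexagons, $M_2$ that of the six rungs, and $0<\alpha\le1/20$.

The off-diagonal absolute row sums of $\Sigma\otimes\Sigma$ are at most $0.85^{-2}-1<0.4$. The incoherence norm is therefore at most $0.4/0.6<1$. The model is vertex-transitive, and by Theorem 5, $\Theta_\tau$ consists of identical blocks $K$ that do not depend on $d$.

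We claim that, for some $\alpha$ and all $\tau\in[\tau_0,\tau_1]$, the largest non-edge magnitude in $K$ exceeds the rung magnitude by more than $\alpha$.

Otherwise, take violations with $\alpha\to0$. By (S9), a subsequence converges to a solution of (3) with $\alpha=0$. Since $2\mu^2\ge1-\tau_1^2$, the limit has $\beta,\gamma>0$. Its matrix $K=g^{-1}(\Theta)$ vanishes on the rungs, and hence on all non-edges. By symmetry, $K$ is then an affine function of $\Theta$. A hexagon has four distinct eigenvalues, so $g$ agrees with an affine function $g_0$ at four points. The polynomial
$$(k+\gamma)^2(k-g_0(k))-\beta^2k$$
has degree at most three and thus vanishes identically. At $k=-\gamma$, this gives $\beta^2\gamma=0$, a contradiction.

Fix such an $\alpha$ and any $\delta>0$. By (2) on a finite grid and (S9), whp every $r\in[\tau_0r_0,\tau_1r_0]$ admits a $\tau\in[\tau_0,\tau_1]$ with $\|\hat\Theta_r-\Theta_\tau\|_*\le\delta d$. The nuclear norms of the diagonal blocks sum to at most $\delta d$. So all but a fraction $12\sqrt\delta$ of the blocks are estimated entrywise within $\sqrt\delta$.

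For small $\delta$, every vertex of such a block has a non-edge whose estimate exceeds that of its rung in magnitude. This persists after normalization, because $K$ has constant diagonal. No threshold recovers that neighborhood. ∎

**Proof of Corollary 7.** As in Laszkiewicz et al. (2021), the triangle inequality shows that whp $r^*$ passes the test defining $\hat r$. Hence $\hat r\le r^*$, and
$$\|\hat\Theta_{\hat r}-\Theta\|_\infty\le C_{\rm AV}(\hat r+r^*)+C_{\rm AV}r^*\le3C_{\rm AV}r^*\to0.$$
By part 2 of Corollary 4, this forces $\hat r>\tau r_0$ whp. Taking $\tau=3/4$, the threshold $\lambda C_{\rm AV}\hat r$ lies between $3C_{\rm AV}r^*$ and $\lambda C_{\rm AV}r^*$. Both selection statements follow. ∎
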